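# THE EXACT ACCURACY EXPONENT OF MUON UNDER RANDOM RESHUFFLING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Muon steps along the polar factor of a momentum matrix. On smooth nonconvex finite sums under random reshuffling (RR), the best known guarantees need order $\epsilon^{-3}$ gradient evaluations to reach gradient norm $\epsilon$. We prove that, for a fixed number $N$ of components, order $\epsilon^{-8/3}$ suffices for the same algorithm under the same assumptions. For $N\ge20$ and matrices of size at least $5\times5$, no choice of stepsize and momentum improves this exponent. A fixed data order needs $\epsilon^{-3}$, so reshuffling makes Muon polynomially faster. If the last step of each pass is lengthened, our bound improves the previous RR bound for every $N$, matrix size and horizon. Finally, decaying the buffer once per pass instead of once per update gives the optimal order $\epsilon^{-2}$, with a constant stepsize and no variance reduction. The upper bounds rest on a symmetry of random permutations that cancels the leading noise *after* orthogonalization.

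## 1 INTRODUCTION

Muon accumulates matrix gradients in a momentum buffer and orthogonalizes the buffer before each step (Jordan et al., 2024). When training revisits a data set, the gradients usually arrive by *random reshuffling* (RR): each pass, or epoch, visits the $N$ components in a new random order.

Two recent papers give nonconvex rates in this setting. Anonymous (2027) bounds the expected nuclear gradient norm after $K$ epochs by
$$200\sqrt{LH}\,\big(K^{-1/2}+(r/N)^{1/6}K^{-1/3}\big).\tag{1}$$
Here $L$ is the smoothness constant, $H$ the initial gap and $r$ the smaller matrix dimension. Huang et al. (2026) obtain the rate $K^{-1/3}$ for every sequence of permutations. Thus the known exponent gains nothing from the randomness of the order.

*What is the true exponent of Muon under RR, and is it better than under a fixed order?*

We show that the exponent is $3/8$ under RR and cannot exceed $1/3$ under a fixed order. There are two obstacles.

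**First obstacle: the buffer is too noisy to serve as a gradient estimate.** Both earlier proofs charge each update for the distance between the buffer and the full gradient. In the middle of a pass this distance can be of order $1-\beta$, where $\beta$ is the momentum, and paying for it leads to $K^{-1/3}$. A faster rate must tolerate updates whose directions are set almost entirely by noise.

**Second obstacle: a lower bound must cover every tuning.** Long memory can hide an oscillating gradient from the buffer, while short memory leaves noise that slows descent. A sharp example needs the product of these effects, although the iterates react to the noise.

**Contributions.**

- **A faster rate for Muon under RR.** Theorem 1 replaces $K^{-1/3}$ by $K^{-3/8}$. A constant stepsize costs a larger power of $N$. One long step per pass removes this cost and improves Eq. (1) for all $K,N,r$.
- **Matching lower bounds.** Theorem 2 proves $\Omega(K^{-3/8})$ under RR and $\Omega(K^{-1/3})$ under a fixed order, for every momentum and every stepsize pattern that repeats each epoch.
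- **The optimal exponent with one decay per pass.** Theorem 3 reaches $K^{-1/2}$ by changing only when the buffer is decayed. Its bound involves neither the rank nor the gradient variance.

## 2 RELATED WORK

**Muon under shuffling.** Our starting point is Anonymous (2027). From that paper we take the setting, the decomposition of the buffer with gradients frozen at the epoch start, and the size of the noise left at the end of a pass. We also take the device of bounding the largest expected objective gap through a quadratic inequality. Huang et al. (2026) work under a growth condition on the component gradients, and also show that no single $\beta$ works for all $N$. Our fixed-order example satisfies their assumptions, so their exponent is sharp for arbitrary orders.

Table 1: **Leading bounds on the nuclear gradient norm after $K$ epochs.** Smoothness and initial gap are fixed. † Uses Frobenius smoothness and fixed growth constants.

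| Result | Order | Buffer decay | Stepsize | Leading term |
|---|---|---|---|---|
| Huang et al. (2026)† | Any | Every update | Constant | $r^{1/2}K^{-1/3}$ |
| Anonymous (2027) | RR | Every update | Constant | $r^{1/6}N^{-1/6}K^{-1/3}$ |
| **Theorem 1** | RR | Every update | Constant | $r^{1/8}N^{7/8}K^{-3/8}$ |
| **Theorem 1** | RR | Every update | Long last step | $r^{1/8}N^{-1/8}K^{-3/8}$ |
| **Theorem 3** | RR | Once per pass | Constant | $NK^{-1/2}$ |

**Reshuffling with linear updates.** The standard nonconvex bounds for reshuffled SGD, with or without momentum, have order $\epsilon^{-3}$ (Mishchenko et al., 2020; Qiu et al., 2024). Tran et al. (2021) obtain this order with a momentum term refreshed once per epoch. Rajput et al. (2022) and Shaw & Whalley (2025) reduce bias by running a permutation and then its reversal. We use a related symmetry, but only in the analysis.

**Nonlinear updates and symmetric noise.** Sign and clipping methods are known to benefit from symmetric noise, which is either assumed or produced by additional queries (Bernstein et al., 2019; Armacki et al., 2025). Our observation is that RR supplies the needed symmetry inside the buffer, however skewed the component gradients are. The martingale treatment of the remaining momentum error follows Cutkosky & Mehta (2020).

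**Lower bounds.** Tao et al. (2026) prove a tight $\epsilon^{-4}$ bound for Muon with an unbiased stochastic oracle, using rotating gradients that cancel in the buffer. We borrow the idea of hiding an oscillation from the buffer. We combine it with anticommuting matrices and an anticoncentration estimate for reshuffled noise.

## 3 PRELIMINARIES

**Notation.** Let $[n]=\{1,\dots,n\}$. On $\mathbb R^{m\times p}$ we use the trace inner product and the operator, Frobenius and nuclear norms $\|\cdot\|_{\rm op},\|\cdot\|_F,\|\cdot\|_*$, and we set $r=\min\{m,p\}$. The Euclidean norm of a vector is $|\cdot|$. The matrix $\mathrm{Polar}(X)$ is obtained from $X$ by replacing each positive singular value by one, so $\mathrm{Polar}(0)=0$.

### 3.1 Problem setting

We minimize $f=\frac1N\sum_{j=1}^Nf_j$, where $N\ge2$ and each $f_j:\mathbb R^{m\times p}\to\mathbb R$ is differentiable. A random output $W$ is *$\epsilon$-stationary* if $\mathbb E\|\nabla f(W)\|_*\le\epsilon$.

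### 3.2 Muon under random reshuffling

We let the parameters depend on the position within a pass, so that one algorithm covers all three theorems.

> **Algorithm 1: Muon under RR**
>
> Input: a deterministic $W_0^1$, momenta $\beta_1,\dots,\beta_N$ and stepsizes $\eta_1,\dots,\eta_N\ge0$. Set $M_0^1=0$.
>
> For $k=1,\dots,K$, draw an independent uniform permutation $\pi^k$ of $[N]$. For $i=1,\dots,N$, set
> $$M_i^k=\beta_iM_{i-1}^k+\nabla f_{\pi_i^k}(W_{i-1}^k),\qquad W_i^k=W_{i-1}^k-\eta_i\,\mathrm{Polar}(M_i^k).$$
> Start the next epoch from $(W_0^{k+1},M_0^{k+1})=(W_N^k,M_N^k)$.

Standard Muon has $\beta_i\equiv\beta$ and $\eta_i\equiv\eta$.

**Balanced stepsizes.** Call the stepsizes *balanced* if $\eta_N>0$ and $\eta_i=\eta_{N-i}$ for $1\le i<N$. Write
$$h=\sum_{i=1}^N\eta_i,\qquad \kappa=h/\eta_N .$$
A constant stepsize is balanced, with $\kappa=N$. So is the *long last step* $\eta_N=h/6$ with all other steps equal, which has $\kappa=6$.

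**Stationarity measures.** A uniformly chosen epoch start and a uniformly chosen inner iterate have respective expected gradient norms
$$\mathcal G_0=\frac1K\sum_{k=1}^K\mathbb E\|\nabla f(W_0^k)\|_*,\qquad \mathcal G=\frac1{KN}\sum_{k=1}^K\sum_{i=1}^N\mathbb E\|\nabla f(W_{i-1}^k)\|_* .$$

## 4 MAIN THEORETICAL RESULTS

The assumptions are those under which Eq. (1) was proved.

**Assumption 1 (Smoothness).** There is $L>0$ such that $\|\nabla f_j(W)-\nabla f_j(V)\|_*\le L\|W-V\|_{\rm op}$ for all $j,W,V$.

**Assumption 2 (Component lower bounds).** There are real numbers $f_j^*$ with $f_j\ge f_j^*$. We write $\Delta(W)=f(W)-\frac1N\sum_jf_j^*$, and $H>0$ satisfies $\Delta(W_0^1)\le H$.

### 4.1 Convergence of Muon under random reshuffling

**Theorem 1 (Upper bound).** *Let Assumptions 1–2 hold and let $K\ge1$. Run Algorithm 1 with balanced stepsizes and*
$$\lambda=\min\Big\{1,\Big(\frac N{rK}\Big)^{1/4}\Big\},\qquad \beta_i\equiv\beta=1-\frac\lambda N,\qquad h=\frac15\sqrt{\frac{\lambda H}{LK}} .$$
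*Then*
$$\max\{\mathcal G_0,\mathcal G\}\le31\,\kappa\sqrt{LH}\,\max\big\{K^{-1/2},\,(r/N)^{1/8}K^{-3/8}\big\}.\tag{2}$$

**Discussion of Theorem 1.** With $\kappa=N$, this is a $K^{-3/8}$ rate for exactly the algorithm of Anonymous (2027). The gain over Eq. (1) is then asymptotic, and begins only at $K$ of order $N^{25}/r$. With $\kappa=6$, Eq. (2) is smaller than Eq. (1) for all $K,N,r$, because $186<200$ and $\max\{1,x^{1/8}\}\le1+x^{1/6}$ for $x=rK/N$.

**Theorem 2 (Lower bounds).** *For each $N\ge2$ there is $c_N>0$ with the following property. Fix $L,H>0$, dimensions with $r\ge5$, a horizon $K\ge1$, any momentum $\beta_i\equiv\beta\in[0,1)$ and any stepsizes $\eta_1,\dots,\eta_N\ge0$.*

*(a) If $N\ge20$, some instance satisfying Assumptions 1–2 has $\mathcal G\ge c_N\sqrt{LH}\,K^{-3/8}$ under RR.*

*(b) If every epoch instead uses the same prescribed permutation, some such instance has $\mathcal G\ge c_N\sqrt{LH}\,K^{-1/3}$.*

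**Discussion of Theorem 2.** For fixed $N\ge20$ and $r\ge5$, the worst-case value of $\mathcal G$ for optimally tuned Muon under RR is therefore $\Theta(\sqrt{LH}K^{-3/8})$. Part (b) shows that a fixed order cannot achieve this. The obstruction in part (a) comes from the unequal weights that the buffer gives to the samples of one pass. The next result removes it.

**Theorem 3 (One decay per pass).** *Let Assumption 1 hold, and let $D>0$ satisfy $f(W_0^1)-\inf f\le D$. Fix any $\gamma\in[0,1)$. Run Algorithm 1 with $\beta_1=\gamma$, $\beta_2=\dots=\beta_N=1$, and balanced stepsizes with $h=\sqrt{(1-\gamma)D/(LK)}$. Then*
$$\max\{\mathcal G_0,\mathcal G\}\le5\kappa\sqrt{\frac{LD}{(1-\gamma)K}} .\tag{3}$$

**Discussion of Theorem 3.** The method keeps one buffer and makes one query per update. The momentum $\gamma$ need not depend on the horizon, and the components need not be bounded below. The case $\kappa=1$, $\gamma=0$ is full-batch spectral descent. The theorem shows that its exponent survives when all $N-1$ noisy intermediate updates are taken at full length.

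### 4.2 Proof sketch of Theorem 1

**Step 1, separate the prefix sum.** Let $g$ be the full gradient at the epoch start, and let $B_i$ be the sum of the first $i$ centered component gradients at that point. The normalized buffer is $g+(1-\beta)B_i+e_i$ for a residual $e_i$. The prefix term has size $\lambda\sqrt{rLH/N}$, and we never charge for it.

**Step 2, cancel it after orthogonalization.** Monotonicity of the polar map gives
$$\langle g,\mathrm{Polar}(M_i)\rangle\ge\langle g,\mathrm{Polar}(B_i)\rangle-2\|e_i\|_* .$$
The prefix $B_{N-i}$ has the law of $-B_i$, and the polar map is odd. The first terms on the right therefore cancel in expectation over a pass. At the last update $B_N=0$, which yields descent.

**Step 3, add the residuals in quadrature.** Each pass leaves centered noise proportional to $\lambda^2$, and the buffer remembers about $1/\lambda$ passes. These contributions are martingale differences, so their total is proportional to $\lambda^{3/2}$.

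**Step 4, balance.** The leading terms, up to the factor $\kappa$, are
$$\frac H{hK}+\frac{Lh}\lambda+\lambda^{3/2}\sqrt{\frac{rLH}N}.$$
Our choices of $h$ and $\lambda$ balance them.

### 4.3 Query budgets

By Eqs. (2) and (3), respectively, the following numbers $T=KN$ of queries suffice for an $\epsilon$-stationary output:
$$\mathcal O\Big(N+\frac{\kappa^2NLH}{\epsilon^2}+\frac{\kappa^{8/3}r^{1/3}N^{2/3}(LH)^{4/3}}{\epsilon^{8/3}}\Big),\qquad \mathcal O\Big(N+\frac{\kappa^2NLD}{(1-\gamma)\epsilon^2}\Big).$$
The second accuracy exponent is optimal among dimension-free guarantees. For $m=1$ our norms are Euclidean, and in sufficiently high dimension every first-order method needs $\Omega(LD\epsilon^{-2})$ queries on some $L$-smooth function with gap $D$ (Carmon et al., 2020).

## 5 CONCLUSION

For a fixed number of components, tuned Muon under RR has accuracy exponent $8/3$, whereas a fixed order has exponent at least $3$. The gain comes from a cancellation among the polar directions themselves. What remains is the noise caused by unequal weights within a pass, and removing it gives exponent $2$. Appendix E describes what is left open.

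## REFERENCES

Anonymous. Convergence of Muon under random reshuffling. Submission to ICLR, 2027.

A. Armacki, D. Bajovic, D. Jakovetic, and S. Kar. Sharp high-probability rates for nonlinear SGD under heavy-tailed noise via symmetrization. arXiv:2507.09093, 2025.

J. Bernstein, J. Zhao, K. Azizzadenesheli, and A. Anandkumar. signSGD with majority vote is communication efficient and fault tolerant. *ICLR*, 2019.

Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 184:71–120, 2020.

A. Cutkosky and H. Mehta. Momentum improves normalized SGD. *ICML*, 2020.

P. Erdős. On a lemma of Littlewood and Offord. *Bulletin of the AMS*, 51:898–902, 1945.

K. Huang, S. Pu, and K. H. Johansson. Muon attains $\mathcal O(\varepsilon^{-3})$ iteration complexity under shuffling. arXiv:2611.18124, 2026.

K. Jordan, Y. Jin, V. Boza, J. You, F. Cesista, L. Newhouse, and J. Bernstein. Muon: An optimizer for hidden layers in neural networks. Blog post, 2024.

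K. Mishchenko, A. Khaled, and P. Richtárik. Random reshuffling: Simple analysis with vast improvements. *NeurIPS*, 2020.

J. Qiu, B. Ma, and A. Milzarek. Random reshuffling with momentum: Complexity bounds and last-iterate convergence. arXiv:2404.18452, 2024.

S. Rajput, K. Lee, and D. Papailiopoulos. Permutation-based SGD: Is random optimal? *ICLR*, 2022.

L. Shaw and P. A. Whalley. Randomised splitting methods and stochastic gradient descent. arXiv:2504.04274, 2025.

H. Tao, D. Yu, D. Zou, and L. Zhang. When and why Muon wins: A complexity-theoretic separation from SGD. arXiv:2611.41906, 2026.

T. H. Tran, L. M. Nguyen, and Q. Tran-Dinh. SMG: A shuffling gradient-based method with momentum. *ICML*, 2021.

## APPENDIX OVERVIEW

| Part of the argument | Statements |
|---|---|
| Standard estimates | Lemma 1 |
| Cancellation after orthogonalization | Lemma 2, used for Theorems 1 and 3 |
| Residual of the buffer | Lemma 3, used for Theorem 1 |
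| Hard instance and anticoncentration | Lemmas 4–5, used for Theorem 2 |

## A NOTATION AND BASIC FACTS

Write $P=\mathrm{Polar}$, and let $\mathbb E_k$ denote expectation given $\pi^1,\dots,\pi^{k-1}$. Set
$$g_k=\nabla f(W_0^k),\qquad \xi_j^k=\nabla f_j(W_0^k)-g_k,\qquad B_i^k=\sum_{s=1}^i\xi^k_{\pi_s^k}.$$
We drop $k$ when working in one epoch. A run has finitely many outcomes, so all its expectations are finite.

The map $P$ is odd and invariant under positive scaling, with $\|P(X)\|_{\rm op}\le1$ and $\langle X,P(X)\rangle=\|X\|_*$. We also use $|\langle X,Y\rangle|\le\|X\|_*\|Y\|_{\rm op}$ and $\|X\|_*\le\sqrt r\|X\|_F$. These facts give monotonicity:
$$\langle X-Y,P(X)-P(Y)\rangle=\|X\|_*-\langle X,P(Y)\rangle+\|Y\|_*-\langle Y,P(X)\rangle\ge0.\tag{4}$$
The path of one epoch has length at most $h$ in operator norm, so
$$\mathcal G\le\mathcal G_0+Lh.\tag{5}$$

**Lemma 1 (Standard estimates; cf. Mishchenko et al., 2020; Anonymous, 2027).**

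*(a) Under Assumption 1, $f$ and each $f_j$ satisfy*
$$f(V)\le f(W)+\langle\nabla f(W),V-W\rangle+\tfrac L2\|V-W\|_{\rm op}^2.$$

*(b) Under Assumptions 1–2, both $\|\nabla f(W)\|_*^2$ and $\frac1N\sum_j\|\nabla f_j(W)-\nabla f(W)\|_F^2$ are at most $2L\Delta(W)$.*

*(c) Let $\sum_j\xi_j=0$ and $\sigma^2=\frac1N\sum_j\|\xi_j\|_F^2$, and let $\pi$ be uniform. For fixed real weights $\alpha_s$, the sum $\sum_s\alpha_s\xi_{\pi_s}$ has mean zero and mean squared Frobenius norm at most $\frac N{N-1}\sigma^2\sum_s\alpha_s^2$.*

*Proof.* For (a), integrate the gradient along the segment from $W$ to $V$.

For (b), apply (a) to $f_j$ at $V=W-\|G\|_*P(G)/L$, where $G=\nabla f_j(W)$. This gives $\|G\|_*^2\le2L(f_j(W)-f_j^*)$. Both quantities in (b) are at most $\frac1N\sum_j\|\nabla f_j(W)\|_*^2$.

For (c), we have $\mathbb E\xi_{\pi_s}=0$ and $\mathbb E\langle\xi_{\pi_s},\xi_{\pi_t}\rangle=-\sigma^2/(N-1)$ for $s\ne t$. The second moment is therefore $\sigma^2\big(N\sum_s\alpha_s^2-(\sum_s\alpha_s)^2\big)/(N-1)$. □

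## B CANCELLATION AFTER ORTHOGONALIZATION

**Lemma 2 (Descent over one pass).** *Let Assumption 1 hold and let the stepsizes be balanced. Suppose each $M_i^k$, $i\in[N]$, is a positive multiple of $g_k+c_iB_i^k+e_i^k$, where $c_i>0$ and $e_i^k$ is an arbitrary random matrix. Then*
$$\mathbb E_kf(W_0^{k+1})\le f(W_0^k)-\frac h\kappa\|g_k\|_*+2\sum_{i=1}^N\eta_i\,\mathbb E_k\|e_i^k\|_*+\frac{Lh^2}2 .$$

*Proof.* Put $O_i=P(M_i)$. By Lemma 1(a),
$$f(W_N)\le f(W_0)-\sum_{i=1}^N\eta_i\langle g,O_i\rangle+\frac{Lh^2}2 .$$

For $i<N$, apply Eq. (4) to $X=g+c_iB_i+e_i$ and $Y=c_iB_i$. It gives $\langle g+e_i,O_i-P(B_i)\rangle\ge0$, hence
$$\langle g,O_i\rangle\ge\langle g,P(B_i)\rangle-2\|e_i\|_* .$$
For $i=N$ we have $B_N=0$, so
$$\langle g,O_N\rangle=\|g+e_N\|_*-\langle e_N,O_N\rangle\ge\|g\|_*-2\|e_N\|_* .$$

Given the past, $B_i$ is the sum of the $\xi_j$ over a uniform $i$-subset of $[N]$. The complement is a uniform $(N-i)$-subset, and its sum is $-B_i$. Since $P$ is odd, $\mathbb E_kP(B_{N-i})=-\mathbb E_kP(B_i)$. As $\eta_i=\eta_{N-i}$, it follows that
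$$\sum_{i=1}^{N-1}\eta_i\,\mathbb E_kP(B_i)=0.$$
Combine these displays, noting that $g$ is determined by the past and $\eta_N=h/\kappa$. □

The inequalities involving $e_i$ hold for every outcome, so $e_i$ may depend on the current permutation.

## C PROOFS OF THEOREMS 1 AND 3

### C.1 Constant momentum

Let $0<\lambda\le1$ and $\delta=1-\beta=\lambda/N$. Put
$$q=\beta^N,\qquad S_i^k=\delta M_i^k,\qquad U=\max_{1\le k\le K+1}\mathbb E\Delta(W_0^k).$$
Since $q\le e^{-\lambda}\le1-\lambda/2$, we have $\sum_{l\ge0}q^{2l}\le\sum_{l\ge0}q^l\le2/\lambda$.

**Lemma 3 (Residual of the buffer).** *Under Assumptions 1–2, the residual $e_i^k=S_i^k-g_k-\delta B_i^k$ satisfies*
$$\mathbb E\|e_i^k\|_*\le q^{k-1}\sqrt{2LH}+\frac72\lambda^{3/2}\sqrt{\frac{rLU}N}+\frac{5Lh}\lambda .$$

*Proof.* Let $E_k=S_0^k-g_k$. Unrolling the buffer within epoch $k$ gives
$$e_i^k=\beta^iE_k+n_i^k+d_i^k,\tag{6}$$
where
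$$n_i=-\delta\sum_{s=1}^i(1-\beta^{i-s})\xi_{\pi_s},\qquad d_i=\delta\sum_{s=1}^i\beta^{i-s}\big(\nabla f_{\pi_s}(W_{s-1})-\nabla f_{\pi_s}(W_0)\big).$$
Smoothness gives $\|d_i\|_*\le Lh$. The sum $n_i$ has at most $N-1$ nonzero weights, each of size at most $\delta\cdot N\delta=\lambda^2/N$. Lemma 1(b,c) yields
$$\mathbb E_kn_i^k=0,\qquad \mathbb E\|n_i^k\|_F^2\le2LU\lambda^4/N.\tag{7}$$

Because $B_N^k=0$, Eq. (6) gives $E_{k+1}=qE_k+n_N^k+(d_N^k+g_k-g_{k+1})$. Hence
$$E_k=q^{k-1}E_1+\sum_{l<k}q^{k-1-l}n_N^l+\sum_{l<k}q^{k-1-l}(d_N^l+g_l-g_{l+1}).$$
Here $\|E_1\|_*=\|g_1\|_*\le\sqrt{2LH}$. The last sum has nuclear norm at most $4Lh/\lambda$.

By Eq. (7), the $n_N^l$ are martingale differences and are therefore orthogonal in mean square. The middle sum thus has mean squared Frobenius norm at most $4LU\lambda^3/N$. Its mean nuclear norm is at most $2\lambda^{3/2}\sqrt{rLU/N}$.

Finally, Eq. (7) gives $\mathbb E\|n_i^k\|_*\le\sqrt2\lambda^2\sqrt{rLU/N}$. Substitute these bounds in Eq. (6), and use $\lambda\le1$ and $2+\sqrt2<7/2$. □

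*Proof of Theorem 1.* The right side of Eq. (2) equals $31\kappa\sqrt{LH/(\lambda K)}$, and $\kappa\ge1$.

If $\lambda K<1$, the whole path has length at most $hK\le\frac15\sqrt{H/L}$. Every full gradient along it has norm at most $(\sqrt2+\frac15)\sqrt{LH}$, which proves the claim.

Now let $\lambda K\ge1$. Sum Lemma 2 over the first $J\le K$ epochs and apply Lemma 3:
$$\mathbb E\Delta(W_0^{J+1})+\frac h\kappa\sum_{k=1}^J\mathbb E\|g_k\|_*\le H+\frac{4h\sqrt{2LH}}\lambda+7hK\lambda^{3/2}\sqrt{\frac{rLU}N}+\frac{21Lh^2K}{2\lambda}.\tag{8}$$
With our choice of $h$, the last three terms equal
$$\frac{4\sqrt2}5\frac H{\sqrt{\lambda K}},\qquad \frac75\lambda^2\sqrt{\frac{rK}N}\sqrt{HU},\qquad \frac{21}{50}H .$$
Since $\lambda^2\sqrt{rK/N}\le1$, the right side of Eq. (8) is at most $2.6H+1.4\sqrt{HU}$.

Drop the gradient sum and maximize over $0\le J\le K$. This gives $U\le2.6H+1.4\sqrt{HU}$, so $\sqrt U\le2.5\sqrt H$. The right side of Eq. (8) is therefore at most $6.1H$. Taking $J=K$ and using $\Delta\ge0$, we obtain
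$$\mathcal G_0\le\frac{6.1\,\kappa H}{hK}=30.5\,\kappa\sqrt{\frac{LH}{\lambda K}} .$$
Eq. (5) and $Lh\le\frac15\sqrt{LH/(\lambda K)}$ give the bound on $\mathcal G$. □

### C.2 One decay per pass

*Proof of Theorem 3.* With $G_s^k=\nabla f_{\pi_s^k}(W_{s-1}^k)$, the buffer is
$$M_i^k=\sum_{s=1}^iG_s^k+\sum_{l=1}^{k-1}\gamma^l\sum_{s=1}^NG_s^{k-l}.$$
If every gradient here were evaluated at $W_0^k$, the result would be exactly $\mu g_k+B_i^k$, where $\mu=i+N\sum_{l=1}^{k-1}\gamma^l$.

Points of epoch $k$ lie within $h$ of $W_0^k$, and points of epoch $k-l$ lie within $lh$. Moreover,
$$\sum_{l=1}^{k-1}l\gamma^l=\sum_{a=1}^{k-1}\sum_{l=a}^{k-1}\gamma^l\le\frac1{1-\gamma}\sum_{a=1}^{k-1}\gamma^a .$$
Consequently,
$$\|M_i^k-\mu g_k-B_i^k\|_*\le Lh\Big(i+N\sum_{l=1}^{k-1}l\gamma^l\Big)\le\frac{\mu Lh}{1-\gamma}.$$
Lemma 2 therefore applies with $c_i=1/\mu$ and $\|e_i^k\|_*\le Lh/(1-\gamma)$. Telescoping gives
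$$\mathcal G_0\le\kappa\Big(\frac D{hK}+\frac{5Lh}{2(1-\gamma)}\Big)=\frac72\kappa\sqrt{\frac{LD}{(1-\gamma)K}} .$$
Eq. (5) and $Lh\le\sqrt{LD/K}$ complete the proof. □

## D PROOF OF THEOREM 2

Number the updates $t=1,\dots,T=KN$. Update $t$ uses component $j_t$ and the periodically extended stepsize $\eta_t$, and moves $W_{t-1}$ to $W_t$. We start from $W_0=0$. Put $\delta=1-\beta\in(0,1]$, $S_t=\delta M_t$ and $h=\sum_{i=1}^N\eta_i$.

In this appendix $\xi_1,\dots,\xi_N$ are vectors in $\mathbb R^2$. Call them *admissible* if $\sum_j\xi_j=0$ and $\frac1N\sum_j|\xi_j|^2\le6$. Their filtered noise is
$$\zeta_t=\delta\sum_{s=1}^t\beta^{t-s}\xi_{j_s}.$$

### D.1 A hard instance from noise that is rarely small

**Lemma 4.** *There is an absolute constant $L_0$ such that the following holds under either sampling scheme. Let $c_0=1/(400N)$, $0<\epsilon\le c_0$ and $\rho>0$. Suppose some admissible vectors satisfy*
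$$\epsilon^2\delta\sum_{t=1}^T\Big(\Pr(|\zeta_t|<\rho)+\frac\epsilon\rho\Big)\le c_0.\tag{9}$$
*Then some instance satisfying Assumptions 1–2 with $(L,H)=(L_0,8)$ has $\mathcal G\ge c_0\epsilon$.*

*Proof.* Let $x$ denote the $(5,5)$ entry of $W$.

**1. Extreme stepsizes.** Take all components equal to $\frac12(x-x^\circ)^2$, with $x^\circ\in[2,3]$. The values $x_t$ lie in a finite set that does not depend on $x^\circ$. We can therefore choose $x^\circ$ so that no buffer $M_t$, $1\le t\le T$, vanishes.

If $K=1$, the initial point gives $\mathcal G\ge2/N$. If $hK\le1$, then $|x_t|\le1$ throughout and $\mathcal G\ge1$. If $K\ge2$ and $h\ge\epsilon$, sum
$$\eta_t=|x_t-x_{t-1}|\le|x_t-x^\circ|+|x_{t-1}-x^\circ|$$
over $t<T$. This gives $(K-1)h\le2T\mathcal G$, so $\mathcal G\ge\epsilon/(4N)$.

It remains to treat $K\ge2$ and $1/K<h<\epsilon$, for which we build a different instance.

**2. Coordinates.** Let $X=\begin{pmatrix}0&1\\1&0\end{pmatrix}$ and $Z=\begin{pmatrix}1&0\\0&-1\end{pmatrix}$. The matrices
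$$\Gamma_1=Z\otimes Z,\qquad\Gamma_2=X\otimes I_2,\qquad\Gamma_3=Z\otimes X$$
are symmetric and traceless, square to $I_4$, and anticommute. For $v\in\mathbb R^3$, the matrix $\Gamma(v)=\sum_iv_i\Gamma_i$ thus satisfies $\Gamma(v)^2=|v|^2I_4$. Hence $sI_4+\Gamma(v)$ has eigenvalues $s\pm|v|$, each twice, and
$$\tfrac14\|sI_4+\Gamma(v)\|_*=\max\{|s|,|v|\},\qquad P(sI_4+\Gamma(v))=\frac{\Gamma(v)}{|v|}\ \text{ if }|s|<|v|.\tag{10}$$

Let $A$ be the upper-left $4\times4$ block of $W$. Define $y=\frac14\mathrm{tr}A$ and $z_i=\frac14\langle\Gamma_i,A\rangle$, and write $z=(u,w)\in\mathbb R\times\mathbb R^2$. The matrix gradient of a function $F(x,y,z)$ is block diagonal, with blocks $\frac14(\partial_yF\,I_4+\Gamma(\nabla_zF))$ and $\partial_xF$, padded with zeros. Each of the five coordinates is $1$-Lipschitz in operator norm.

**3. The instance.** Set
$$\ell=\lceil3\epsilon/h\rceil,\qquad a=\ell h/\pi,\qquad k_0=\lceil K/2\rceil,\qquad b=2a\min\{1,\ell N(\delta+2/T)\}.$$
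Then $3\le\ell\le4\epsilon/h\le K/3$, $\epsilon/2\le a\le2\epsilon$ and $0<b\le4\epsilon\le1$. Define
$$\chi(s)=\sin^3(s_+),\qquad R(u)=-\int_0^u\min\{b,(b^{-1}+b-s)_+\}\,ds,$$
where $s_+=\max\{s,0\}$, and let
$$f_j(W)=-\arctan x+a^2\chi\Big(\frac{x-k_0h}a\Big)\sin\frac ya+R(u)+\frac12|w+\xi_j|^2 .$$
The coordinate $x$ will act as a clock that makes the $y$-derivative oscillate. The slope $R'=-b$ on $u\le1/b$ will keep $y$ from moving, and the noise in $w$ will delay the exit from this slope.

The function $\chi$ is $C^2$ with bounded first and second derivatives, and $R'$ is $1$-Lipschitz. Assumption 1 therefore holds with an absolute constant $L_0\ge1$. Assumption 2 holds with gap at most $\pi/2+a^2+(1+b^2/2)+3\le8$.

**4. The oscillation is large but its average is small.** Define the deterministic sequences
$$\phi_t=a\chi\Big(\frac{\eta_1+\dots+\eta_t-k_0h}a\Big),\qquad\bar\phi_t=\delta\sum_{s=1}^t\beta^{t-s}\phi_{s-1}.$$
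We have $\phi_t=0$ for $t\le k_0N$, and $\phi_{t+\ell N}=-\phi_t$ for $t\ge k_0N$.

On any block of $\ell N$ consecutive indices $t\ge k_0N$, the arguments of $\chi$ form $N$ arithmetic progressions with $\ell$ terms and difference $\pi/\ell$. Since $\ell\ge3$, the mean of $\sin^4$ over each progression is $3/8$. The range $k_0N\le t<T$ spans at least $K/3\ge\ell$ epochs, so it contains at least $K/(6\ell)$ disjoint blocks. Using $|\sin|^3\ge\sin^4$,
$$\frac1T\sum_{t=0}^{T-1}|\phi_t|\ge\frac a{16}.\tag{11}$$

The partial sums of $\phi$ lie in $[0,\ell Na]$. By Abel summation, $\bar\phi_t/\delta$ is a convex combination of sums of consecutive terms, so $|\bar\phi_t|\le\delta\ell Na$. Also $|\bar\phi_t|\le a(1-\beta^t)$, and $\bar\phi_t=0$ for $t\le T/2$. For $t>T/2$, the inequality $\beta^t\le1/(1+\delta t)$ gives $\delta\le(1-\beta^t)(\delta+2/T)$. Therefore
$$|\bar\phi_t|\le b_t/2\quad\text{for all }t\ge1,\qquad\text{where }b_t=b(1-\beta^t)>0.\tag{12}$$

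**5. The trajectory.** Let $\tau$ be the first $t\le T$ with $u_t>1/b$, with $\tau=\infty$ if there is none. Put $\bar w_t=\delta\sum_{s=1}^t\beta^{t-s}w_{s-1}$. We claim that, for $1\le t\le\min\{\tau,T\}$,
$$x_t=\eta_1+\dots+\eta_t,\qquad y_t=0,\qquad u_t-u_{t-1}=\eta_t\alpha_t,\qquad\alpha_t:=\frac{b_t}{\sqrt{b_t^2+|\bar w_t+\zeta_t|^2}}.$$
Suppose this holds before time $t$. At each earlier iterate $W_s$, the $x$-derivative is negative, the $y$-derivative is $\phi_s$, and the $u$-derivative is $-b$. Thus the $(5,5)$ entry of $S_t$ is negative, and its $4\times4$ block is
$$\tfrac14\big(\bar\phi_tI_4+\Gamma(-b_t,\bar w_t+\zeta_t)\big).$$
Eqs. (10) and (12) give the claim at time $t$.

**6. The slope is not exhausted.** We may assume $\mathcal G\le\epsilon$, since otherwise we are done. From $0<\alpha_t\le1$ and $\alpha_t|\bar w_t+\zeta_t|\le b$ we get $\alpha_t|\zeta_t|\le b+|\bar w_t|$. Hence
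$$\alpha_t\le\mathbf 1\{|\zeta_t|<\rho\}+(b+|\bar w_t|)/\rho .$$
The $w$-derivative of the average $f$ is $w$, so Eq. (10) gives $|w_t|\le\|\nabla f(W_t)\|_*$. Therefore
$$\sum_{t=1}^T\mathbb E|\bar w_t|\le\sum_{t=0}^{T-1}\mathbb E|w_t|\le T\epsilon .$$
We also have $\eta_t\le h$ and $bh\le8\pi N\epsilon^2(\delta+2/T)$. By Markov's inequality and Eq. (9),
$$\begin{aligned}\Pr(\tau\le T)&\le bh\sum_{t=1}^T\mathbb E\alpha_t\\&\le8\pi N\epsilon^2\Big[2+\delta\sum_{t=1}^T\Big(\Pr(|\zeta_t|<\rho)+\frac{5\epsilon}\rho\Big)\Big]\le56\pi Nc_0<\frac12 .\end{aligned}$$
On the event $\tau>T$, Eq. (10) gives $\|\nabla f(W_t)\|_*\ge|\phi_t|$ for all $t<T$. Eq. (11) now yields $\mathcal G\ge a/32\ge c_0\epsilon$. □

### D.2 Anticoncentration of reshuffled noise

Below, $C$ denotes constants that depend only on $N$. We use the following theorem of Erdős (1945). If $|a_1|,\dots,|a_n|\ge\alpha>0$ and the signs are independent and uniform, then $\sum_l\pm a_l$ lies in any given open interval of length $2\alpha$ with probability at most $2^{-n}\binom n{\lfloor n/2\rfloor}\le n^{-1/2}$.

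**Lemma 5.** *Under RR with $N\ge20$, for all $\beta\in[0,1)$, $T\ge1$ and $\rho>0$, there are admissible vectors with*
$$\sum_{t=1}^T\Pr(|\zeta_t|<\rho)\le C\Big(\frac{T\rho^2}{\delta^3}+\frac1\delta\Big).$$

*Proof.* Let $v_{t,j}=\delta\sum_{s\le t}\beta^{t-s}\mathbf 1\{j_s=j\}$ be the weight of component $j$ in the buffer. The mean weight $\bar v_t=(1-\beta^t)/N$ is deterministic. Put $\nu_t=\big(\sum_j(v_{t,j}-\bar v_t)^2\big)^{1/2}$. We first prove
$$\Pr(\nu_t\le x)\le C(x^3\delta^{-9/2}+\beta^t)\qquad(x>0,\ t\ge1).\tag{13}$$

**1. Short memory.** If $N\delta\ge4$, then for every outcome
$$\nu_t^2\ge\delta^2\sum_{s=0}^{t-1}\beta^{2s}-\frac{(1-\beta^t)^2}N\ge(1-\beta^t)\Big(\frac\delta2-\frac1N\Big)\ge\frac{\delta^2}4 .$$
This implies Eq. (13).

**2. Long memory.** Let $N\delta<4$. Then $q=\beta^N\ge(1-4/N)^N\ge0.8^{20}>1/100$. Write $t=kN+i$ with $0\le i<N$. The completed epochs contribute $\beta^i\delta^2V$ to the vector $v_t$, where
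$$V=\sum_{l=0}^{k-1}q^lY_l$$
and the $Y_l$ are independent uniform rearrangements of $(1,\beta,\dots,\beta^{N-1})/\delta$. Any two entries of this vector differ by at least $q$ and at most $N$.

For a random vector $Y$, define $Q(Y,x)=\sup_c\Pr(\|Y-c\|_\infty\le x)$. Conditioning on the unfinished epoch gives
$$\Pr(\nu_t\le x)\le Q(V,100x/\delta^2).\tag{14}$$

Let $s$ be the least integer with $\theta:=q^s\le q/(4N)$. Then
$$s\ge2,\qquad s\ge\frac1{2N\delta},\qquad\theta\ge\frac{q^2}{4N}\ge\frac1{40000N},\qquad\frac1{N!}\le\theta^3 .$$
The second inequality follows from $1-Ns\delta\le\theta\le1/2$. The last uses $N!\ge(40000N)^3$, which holds at $N=20$ and then by induction.

If $k<s$, then $\beta^t\ge\theta$ and Eq. (13) is trivial. Otherwise put $J=\lceil k/s\rceil$ and split $V$ into the independent parts
$$V'=\sum_{j=0}^{J-1}\theta^jY_{js},\qquad V''=V-V'.$$

**3. Small scales.** Suppose two outcomes of $(Y_{js})_{j<J}$ first differ at index $j$. Their values of $V'$ are then at $\ell_\infty$ distance at least
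$$\theta^j\Big(q-\frac{N\theta}{1-\theta}\Big)>\frac{\theta^jq}2 .$$
So if $1\le j\le J$ and $x\le\theta^{j-1}q/4$, all outcomes in a ball of radius $x$ share their first $j$ terms. This gives $Q(V',x)\le(N!)^{-j}\le\theta^{3j}$.

Take the largest such $j$, or $j=0$ if there is none. Either $\theta^j<400x$, or $j=J$ and $\theta^J\le q^k\le100\beta^t$. Hence
$$Q(V',x)\le C\min\{1,x^3+\beta^t\}.$$

**4. Large scales.** Condition on every $Y_l$, except for the order of the two entries in each coordinate pair $(1,2)$, $(3,4)$, $(5,6)$ of $Y_1,\dots,Y_{s-1}$. Coordinates $1,3,5$ of $V''$ are then independent. Each is a constant plus $s-1$ independently signed terms of size at least $\theta q/2$.

An interval of length $2x$ is covered by $C(1+x)$ open intervals of length $\theta q$. Erdős's theorem and $s-1\ge1/(4N\delta)$ give
$$Q(V'',x)\le C(1+x)^3\delta^{3/2}.$$

**5. Combining the scales.** The support of $V'$ has $\ell_\infty$ diameter at most $2N$. Thus $V$ can lie in a given ball of radius $x$ only if $V''$ lies in a certain fixed ball of radius $x+2N$. Conditioning on $V''$,
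$$Q(V,x)\le Q(V',x)\,Q(V'',x+2N)\le C(x^3+\beta^t)\delta^{3/2},$$
where the last step treats $x\le1$ and $x>1$ separately. Together with Eq. (14), this proves Eq. (13).

**6. Choosing the vectors.** Let $\psi,\psi_1,\dots,\psi_N$ be independent standard Gaussian vectors in $\mathbb R^2$, independent of the permutations. Put $\xi_j=\psi_j-\frac1N\sum_l\psi_l$. Then $\zeta_t=\sum_j(v_{t,j}-\bar v_t)\psi_j$ has the law of $\nu_t\psi$.

The density of $|\psi|$ at $x$ is at most $x$. With $\alpha=\rho\delta^{-3/2}$, Eq. (13) gives
$$\Pr(|\zeta_t|<\rho)\le C\beta^t+C\int_0^\infty\min\{1,(\alpha/x)^3\}\,x\,dx=C\beta^t+\tfrac32C\alpha^2 .$$
Summing over $t$ proves the desired bound on average over the $\xi_j$. Also $\mathbb E\frac1N\sum_j|\xi_j|^2\le2$. By Markov's inequality, each of these two quantities exceeds three times its mean with probability at most $1/3$. Some realization is therefore admissible and satisfies the bound. □

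### D.3 Completing the proof

*Proof of Theorem 2.* It suffices to treat $(L,H)=(L_0,8)$. Indeed, put $s^2=HL_0/(8L)$ and replace $f_j(W)$ by $\frac H8f_j(W/s)$. The new instance has constants $(L,H)$. Its run with stepsizes $\eta_i$ is a rescaling of the original run with stepsizes $\eta_i/s$, and gradients are multiplied by $\sqrt{LH/(8L_0)}$.

(a) Take $\rho=\delta\epsilon^{1/3}$ and the vectors of Lemma 5. The left side of Eq. (9) is at most $C(T\epsilon^{8/3}+\epsilon^2)$, whatever the value of $\delta$. Lemma 4 therefore applies with $\epsilon=cK^{-3/8}$, for a small $c>0$ depending only on $N$.

(b) Relabel the components so that the order is $1,\dots,N$. Identify $\mathbb R^2$ with $\mathbb C$, and take the admissible vectors $\xi_j=\omega^j$ with $\omega=e^{2\pi\mathrm i/N}$. For $t\ge1/\delta$,
$$|\zeta_t|=\delta\,\frac{|\omega^t-\beta^t|}{|\omega-\beta|}\ge\frac{\delta(1-\beta^t)}2\ge\frac\delta4 .$$
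With $\rho=\delta/4$, the left side of Eq. (9) is at most $\epsilon^2+4T\epsilon^3$. Lemma 4 applies with $\epsilon=cK^{-1/3}$. □

## E LIMITATIONS

**Dependence on $N$ and $r$.** Theorems 1 and 2 match in $K$, $L$ and $H$, but not in $N$ or $r$. With a constant stepsize, Eq. (1) remains the better bound at moderate horizons, and we do not determine how much of the factor $\kappa=N$ is necessary.

**Scope.** Theorem 2 concerns the average $\mathcal G$ and parameters that repeat in every epoch. It does not cover other output rules or schedules that change between epochs. The upper bounds use the monotonicity of the exact polar map, so they do not automatically extend to Newton–Schulz approximations. They are worst-case guarantees, and we have not tested the long last step or the once-per-pass decay empirically.
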